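# Two-Sample Testing for Random Graphs with Weakly Correlated Edges in Non-Even $L_r$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

When edges are independent, detecting a difference of $L_r$ norm $\epsilon$ between the edge probabilities of two populations of networks takes order $n^{2/r}/\epsilon^2$ graphs for every real $r\ge2$. Whether $r$ is an integer plays no role. We ask whether this remains true when distinct edges may have an unknown covariance of size at most $\rho$, and we show that it does not. For every $r\ge1$ and every $\rho$, we determine the minimax separation up to constants when the number $m$ of graphs is at most a small power of $n$. The optimal test combines the statistics of the two even orders that surround $r$. The independent-edge rate survives exactly when $\rho=O(n^{-1/\lfloor r/2\rfloor})$, a step function of $r$. At $\rho=n^{-2/r}$, even norms lose nothing, while every other $r>2$ loses a power of $n$, odd integers included. The lower bound hides the signal in the fluctuations of a latent random matrix. For $2<r<4$, we show that the rate holds up to logarithms for all $m\le\rho^{-2}$, and that for small $\rho$ the loss disappears gradually beyond that point.

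## 1 Introduction

Two groups of networks on the same vertices can be compared through the entrywise $L_r$ distance between their edge probabilities. The theory of this problem has been developed for the inhomogeneous Erdős–Rényi (IER) model, in which edges are independent. In data, however, unrecorded features of a subject or a recording session can move many edges at once. Each pair of edges may be only slightly correlated, but there are about $n^4$ pairs.

For the IER model, Chatterjee et al. (2023) found the sample complexity $n^{4/r-1}/\epsilon^2$ for $1\le r<2$ and $n^{2/r}/\epsilon^2$ for integer $r\ge2$. Dan (2026) extended the second rate to all real $r>2$. His test splits the alternatives between orders $2$ and $\lceil r\rceil$ by Hölder interpolation, and any larger integer would serve in place of $\lceil r\rceil$. So under independence, interpolation is free and the choice of orders hardly matters. This raises a question: how much correlation between edges can the rate $n^{2/r}$ withstand, and is the answer still blind to the arithmetic of $r$?

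In this note, we show that the arithmetic returns. Let $a\le r<b=a+2$ be the surrounding even integers. Correlation inflates the noise of the order-$a$ statistic before that of the order-$b$ statistic. Interpolation between these two orders then loses a power of $n$, and we prove that every test suffers the same loss. Table 1 gives the rates.

**Table 1.** Order of $m\epsilon^2$ at the detection boundary for $r\ge2$, in the range of $m$ covered by Theorem 1. The last column is the number of edges perturbed by the lower-bound construction.

| Edge covariance | Known before | This note | Perturbed edges |
|---|---|---|---|
| $\rho=0$ | $n^{2/r}$ | unchanged | $n$ |
| $\rho\le n^{-2/a}$ | – | $n^{2/r}$ | $n$ |
| $n^{-2/a}\le\rho\le n^{-2/b}$ | – | $n^{2/r}(n^2\rho^a)^{(b-r)/(2r)}$ | $n(n^2\rho^a)^{b/4}$ |
| $\rho\ge n^{-2/b}$ | – | $n^{4/r}\rho$ | $n^2$ |

The basic upper bound reuses the statistics of Chatterjee et al. (2023) and the splitting idea of Dan (2026). Our main contribution is the lower bound in the third row, together with a different test that beats this rate when graphs are plentiful. Section 2 states the results, Section 3 explains them, and Section 4 discusses related work and limitations. The proofs are in the appendices.

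## 2 Setting and main results

Let $E_n$ be the set of $M=n(n-1)/2$ unordered edges. For $\rho\in[0,1]$, let $\mathcal D_n(\rho)$ be the set of laws of random graphs $G\in\{0,1\}^{E_n}$ with
$$|\operatorname{Cov}(G_e,G_f)|\le\rho\qquad\text{for all }e\ne f.$$
This class contains every IER model. We observe independent graphs $G_1,\dots,G_m\sim\mathsf P$ and $H_1,\dots,H_m\sim\mathsf Q$, where $\mathsf P,\mathsf Q\in\mathcal D_n(\rho)$ are unknown. Put $h_e=\mathbb EG_{1,e}-\mathbb EH_{1,e}$ and $\|h\|_r^r=\sum_e|h_e|^r$. The matrix norm used in the two papers above is $2^{1/r}\|h\|_r$. We test
$$H_0:\ h=0\qquad\text{against}\qquad H_1:\ \|h\|_r\ge\epsilon .$$

The risk of a test is its worst type I error plus its worst type II error over $\mathcal D_n(\rho)^2$. Fix $\beta\in(0,1)$. The minimax separation $\epsilon_*=\epsilon_*(n,m,r,\rho)$ is the infimum of those $\epsilon$ for which some test has risk at most $\beta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $r$ and $\beta$.

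Set $a=2\lfloor r/2\rfloor$, $b=a+2$ and $V_0=M^2$. Define
$$V_s=M+M^2\rho^s\quad(s\ge2),\qquad \Lambda_r(\rho)=\Big(V_a^{(b-r)/2}\,V_b^{(r-a)/2}\Big)^{1/r}.$$

**Theorem 1.** *Fix $r\ge1$. For all large $n$, all $\rho\in[0,1]$ and all $m\ge b$, we have $m\epsilon_*^2\lesssim\Lambda_r(\rho)$. If $m\le n^{1/(b(b+1))}$, then*
$$m\epsilon_*^2\asymp\Lambda_r(\rho).$$
*This restriction on $m$ is not needed if $r\le2$, if $r$ is even, or if $\rho\notin(M^{-1/a},M^{-1/b})$.*

For $r\ge2$ and $m$ in the stated range, the rate is $n^{2/r}$ if and only if $\rho=O(n^{-1/\lfloor r/2\rfloor})$. The role of parity is clearest at $\rho=n^{-2/r}$. There the bound on the entrywise $L_r$ norm of the edge covariance matrix has the same order as under independence, and yet
$$\Lambda_r\asymp n^{2/r}\cdot n^{(r-a)(b-r)/r^2}. \tag{1}$$
The extra exponent forms an arch between each pair of consecutive even integers. On $1\le r<2$, formula (1) is the known rate $n^{4/r-1}$. Independent edges display only this first arch, and correlated edges display all of them.

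Some restriction on $m$ is necessary, because many graphs reveal the dependence. Our second result shows where this starts for $2<r<4$.

**Theorem 2.** *Fix $2<r<4$ and put $\rho_m=\min\{\rho,m^{-1/2}\}$. For all large $n$, all $\rho\in[0,1]$ and all $m\ge4$,*
$$m\epsilon_*^2\gtrsim\Lambda_r(\rho_m)/\sqrt{\log n}.$$
*If $m\le\rho^{-2}$ or $\rho\le M^{-(r+1)/(3r)}$, then also $m\epsilon_*^2\le\Lambda_r(\rho_m)(\log n)^C$, where $C$ depends only on $r$ and $\beta$.*

For example, take $r=3$ and $\rho=n^{-2/3}$. Up to logarithms, a fixed separation requires $n^{7/9}$ graphs, against $n^{2/3}$ for independent edges. If instead $\rho=M^{-4/9}$, then up to logarithms $m\epsilon_*^2$ stays at $n^{19/27}$ until $m=\rho^{-2}$, and then falls to $n^{2/3}$ at $m=M$.

All our lower bounds remain valid for the smaller null hypothesis $\mathsf P=\mathsf Q$.

## 3 The test and why it works

### 3.1 The even-order statistic

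For even $s\ge2$, split the graph pairs into $s$ blocks of size $K_s=\lfloor m/s\rfloor$. Let $Y_{\ell,e}$ be the mean of $G_{t,e}-H_{t,e}$ over block $\ell$. The statistic of Chatterjee et al. (2023) is
$$U_s=\sum_e\prod_{\ell=1}^sY_{\ell,e}.$$
Its mean is $\|h\|_s^s$ whatever the dependence between edges. Its null variance is the sum of the $s$-th powers of all covariances of a block mean, which is at most of order $V_s/m^s$. Correlation therefore starts to matter at $\rho=M^{-1/s}$, and low orders are affected first.

### 3.2 Splitting the alternatives between two even orders

Hölder's inequality gives
$$\sum_e|h_e|^r\le\Big(\sum_e|h_e|^a\Big)^{(b-r)/2}\Big(\sum_e|h_e|^b\Big)^{(r-a)/2}, \tag{2}$$
where the first sum is $M$ if $a=0$. As in Dan (2026), an alternative that is large in $L_r$ must be visible at one of the two orders.

> **The test.** Fix a large constant $A$ and put $T_s=(A/K_s)^{s/2}\sqrt{V_s}$. Reject $H_0$ if $U_s\ge T_s/2$ for some $s\in\{a,b\}\setminus\{0\}$.

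### 3.3 Why no test can do better

This subsection gives the idea, and Appendix A gives the proof. Suppose $a\ge2$ and $M^{-1/a}\le\rho\le M^{-1/b}$. Shift a random fraction $\pi$ of the edges by about $\pm\sqrt{\tau/m}$. The observations of one edge across all graphs form a column. The shift moves the order-$s$ moments of a typical column by about $\pi\tau^{s/2}$ in Euclidean norm.

Two kinds of noise can hide this change. Averaging over $M$ columns leaves noise of size $M^{-1/2}$. Latent variables shared by all edges of a graph can add noise of size $\rho^{s/2}$. We hide the orders up to $a$ in the latent noise and the higher orders in the sampling noise, by choosing
$$\tau=(M\rho^a)^{-1/2},\qquad\pi=(\rho/\tau)^{a/2}. \tag{3}$$

The difficulty is to make the latent noise at different orders independent. With Gaussian factor loadings, all higher moments of a column are functions of its second moments, so a test could predict their noise and subtract it. We instead give graph $t$ a Gaussian matrix $Z_t$, give edge $e$ a hidden pair of sign vectors $(u_e,v_e)$, and perturb the edge by a multiple of $u_e^\top Z_tv_e$. The cumulants of a column then behave like traces of products $Z_{t_1}Z_{t_2}^\top Z_{t_3}Z_{t_4}^\top\cdots$, which are nearly independent Gaussians. Drawing the sign vectors from an algebraic code keeps every covariance below $\rho$ with no logarithmic loss.

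### 3.4 What changes with more graphs

Once $m>\rho^{-2}$, the covariance matrix can be estimated well enough to whiten the data in part. A signal that escapes the whitened quadratic statistic must lie in directions of high variance. Since the covariances are small, the sign patterns of its largest entries then have a small net, and we scan over that net. Appendix B gives the details.

## 4 Related work and limitations

Ghoshdastidar et al. (2020) studied two-sample IER testing in the Frobenius and operator norms. For independent Gaussian coordinates, Chhor et al. (2024) found $\ell_r$ detection rates with unequal variances. Under correlation, Kotekal and Gao (2021) treat $\ell_2$ separation with known equicorrelation. The closest work with unknown dependence is Wang et al. (2024), who show that the Frobenius norm of the covariance governs $\ell_2$ detection of a Gaussian mean. The case $r=2$ of Theorem 1 is a counterpart of their dense case. He et al. (2021) and Zhang et al. (2023) combine U-statistics of several orders for dependent coordinates and study their limit laws and power.

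A distinction between even and non-even $r$ is familiar from the estimation of $L_r$ norms (Lepski et al., 1999) and from tolerant testing (Kania et al., 2025). Here it appears for the exact null $h=0$ and is caused by dependence.

Several ingredients of our proofs have precedents. Hiding a signal in an unknown noise level is standard; see Comminges et al. (2021). Gaussian fluctuations of traces are classical (Mingo and Speicher, 2006), and we reveal one matrix at a time in the spirit of Bubeck and Ganguly (2018). The code is the dual BCH code used for limited independence by Alon et al. (1986). The net comes from Maurey's sampling argument.

**Limitations.** In the third row of Table 1, the range of $m$ in Theorem 1 is a small power of $n$, and we have not optimized it. For non-even $r$ in that row, the rate remains open for larger $m$ when $r>4$. It also remains open for $2<r<4$ when both $m>\rho^{-2}$ and $\rho>M^{-(r+1)/(3r)}$. The tests use the bound $\rho$, and the scan in Appendix B does not run in polynomial time. We report no simulations.

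## 5 Conclusion

With weakly correlated edges and few graphs, testing in $L_r$ is exactly as hard as Hölder interpolation between the two neighbouring even orders predicts. The single rate $n^{2/r}$ for all $r\ge2$ depends on the correlations being small enough, and the tolerance changes only at even integers. Beyond that tolerance, the hard alternatives spread from about $n$ edges to the whole graph.

## Appendix A. Proof of Theorem 1

**Upper bound.** Fix an even $s\ge2$, and write $K=K_s$ and $S=\|h\|_s^s$. The covariance matrix $C$ of a block mean has $|C_{ee}|\le2/K$, and $|C_{ef}|\le2\rho/K$ for $e\ne f$. The blocks are independent, so
$$\operatorname{Var}U_s=\sum_{e,f}\big\{(h_eh_f+C_{ef})^s-(h_eh_f)^s\big\}\le\sum_{j=1}^s\binom sj\Big(\frac2K\Big)^j\Big\{\sum_e|h_e|^{2s-2j}+\rho^j\Big(\sum_e|h_e|^{s-j}\Big)^2\Big\}.$$
By Hölder's inequality and monotonicity of $\ell_p$ norms, the last bracket is at most
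$$\{M^{j/s}+(M^2\rho^s)^{j/s}\}S^{2-2j/s}\le2V_s^{j/s}S^{2-2j/s}.$$
Since $V_s^{1/s}/K=T_s^{2/s}/A$, we get $\operatorname{Var}U_s\le C_s\max\{S,T_s\}^2/A$ for $A\ge2$. By Chebyshev's inequality, the test $U_s\ge T_s/2$ errs with probability at most $4C_s/A$, both when $S=0$ and when $S\ge T_s$.

If $\|h\|_s^s<T_s$ for each order used, then (2) and $K_s\ge m/(2b)$ give $m\|h\|_r^2\le2bA\Lambda_r(\rho)$. Taking $A$ large proves the upper bound.

**Conventions for the lower bounds.** Suppose that two priors give mass $1-o(1)$ to the null and to the alternative, respectively. Then every test has risk at least $1-o(1)-\operatorname{TV}$, where TV is the total-variation distance between the two induced laws of the data. Each construction below has a small parameter $c>0$, and we prove $\operatorname{TV}\le Cc+o(1)$ with $C$ independent of $c$. It then suffices to choose $c$ in terms of $r$ and $\beta$. All $o(1)$ terms are uniform in $m$ and $\rho$.

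Put $X_{t,e}=2G_{t,e}-1$ and $X_{m+t,e}=2H_{t,e}-1$ for $t\le m$. The column of edge $e$ is $(X_{t,e})_{t\le2m}$. A law $\nu$ on $\{\pm1\}^{2m}$ has density $\sum_S\hat\nu(S)\prod_{t\in S}x_t$ with respect to the uniform law, where $\hat\nu(S)=\mathbb E_\nu\prod_{t\in S}x_t$.

For $\pi\in[M^{-1/2},1]$ and $\tau\le1$, the *signal prior* draws independent $\theta_e$ that equal $\pm\delta$ with probability $\pi/2$ each and are zero otherwise, where $\delta^2=c\tau/m$. With probability $1-o(1)$, at least $M\pi/2$ of them are nonzero. If $|h_e|\gtrsim|\theta_e|$ for all $e$, this gives
$$m\|h\|_r^2\gtrsim\tau(M\pi)^{2/r}. \tag{4}$$

We use two standard facts. First, Pinsker's inequality gives $\operatorname{TV}(\nu_1^{\otimes M},\nu_0^{\otimes M})\le\{M\chi^2(\nu_1\|\nu_0)\}^{1/2}$. Second, for jointly Gaussian $g,g'$ with correlation $\varrho$, the Hermite expansion gives
$$|\operatorname{Cov}(\phi(g),\psi(g'))|\le|\varrho|\,\{\operatorname{Var}\phi(g)\operatorname{Var}\psi(g')\}^{1/2}. \tag{5}$$

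**Two elementary constructions.** The first is essentially the IER construction of Chatterjee et al. (2023). Take independent edges with probability $1/2$, and under the alternative add $\theta_e/2$ in the first group. One column has
$$\chi^2\le\pi^2\{\cosh(c\tau)-1\}\le c^2\pi^2\tau^2.$$
Both $(\pi,\tau)=(1,M^{-1/2})$ and $(\pi,\tau)=(M^{-1/2},1)$ give $\operatorname{TV}\le c$.

For the second, give each graph a latent sign $\xi$. Given $\xi$, let the signed edges be independent with mean $\sqrt\rho\,\xi$. This law lies in $\mathcal D_n(\rho)$. Changing $\mathbb E\xi$ from $0$ to $c/\sqrt m$ in the first group gives $\operatorname{TV}\le Cc$, even if the signs are revealed, and $h_e=c\sqrt{\rho/m}/2$ for all $e$. Hence, for every $m$,
$$m\epsilon_*^2\gtrsim M^{2/r-1/2}+M^{1/r}+M^{2/r}\rho. \tag{6}$$
The right side has the order of $\Lambda_r(\rho)$ in all the cases listed in the last sentence of the theorem.

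It remains to treat $a\ge2$, $M^{-1/a}<\rho<M^{-1/b}$ and $m\le L:=n^{1/(b(b+1))}$. The choice (3) satisfies
$$\rho\le\tau\le1,\qquad\pi^2(\tau/\rho)^a=1,\qquad M\pi^2\tau^b=1,\qquad\tau(M\pi)^{2/r}\asymp\Lambda_r(\rho). \tag{7}$$
In particular, $M^{-1/2}\le\pi\le1$.

**The code.** Let $d$ be the power of two in $[L^{2b+1/2},2L^{2b+1/2})$, and let $k=3(b+1)$. Since $\rho\le CL^{-2b-2}$, we have
$$d^k\ge M^3,\qquad m^b/\sqrt d\le L^{-1/4},\qquad m\rho d\le CL^{-1/2},\qquad M(m\rho)^{b+2}=o(1). \tag{8}$$
A random codeword $u\in\{\pm1\}^{\mathbb F_d}$ is
$$u_x=\xi\,(-1)^{\operatorname{Tr}(c_1x+c_2x^3+\dots+c_kx^{2k-1})},$$
where the sign $\xi$ and the coefficients $c_i\in\mathbb F_d$ are independent and uniform.

Any $2k$ coordinates of $u$ are independent uniform signs. Indeed, $\mathbb E\prod_{x\in T}u_x\ne0$ forces $|T|$ to be even and $\sum_{x\in T}x^i=0$ for all odd $i<2k$. By squaring, the power sums then vanish for all $0\le i\le2k$. For $1\le|T|\le2k$, this contradicts the invertibility of Vandermonde matrices.

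Weil's bound states that $|\sum_x(-1)^{\operatorname{Tr}P(x)}|\le(\deg P-1)\sqrt d$ for every polynomial $P$ over $\mathbb F_d$ of odd degree (Lidl and Niederreiter, 1997, Theorem 5.38). So codewords with different coefficient vectors satisfy $|\langle u,u'\rangle|\le2k\sqrt d$.

**The latent-matrix construction.** Give each edge a pair $(u_e,v_e)$ of codewords, all drawn independently. These pairs are parameters, shared by all graphs in both groups. Put $\sigma^2=\rho/(k^2d)$ and $\omega=1/(2\sqrt m)$. Let $f(u,v,Z)$ be $\sigma u^\top Zv$ clipped to $[-\omega,\omega]$.

For each $t\le2m$, draw an independent $d\times d$ matrix $Z_t$ with independent standard Gaussian entries. Given these matrices, the $X_{t,e}$ are independent with mean
$$f(u_e,v_e,Z_t)+\theta_e\mathbf 1\{t\le m\}.$$
Under the null $\theta=0$, and under the alternative $\theta$ follows the signal prior. Since $\mathbb E_Zf=0$, we have $h_e=\theta_e/2$.

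Say that two pairs $(u,v)$ and $(u',v')$ *clash* if $u,u'$ or $v,v'$ have the same coefficient vector. This has probability at most $2M^{-3}$. Without a clash, (5) gives
$$\gamma:=\mathbb E_Z\,f(u,v,Z)f(u',v',Z),\qquad|\gamma|\le\sigma^2|\langle u,u'\rangle\langle v,v'\rangle|\le4\rho. \tag{9}$$
The covariance of the two corresponding edges is $\gamma/4$. So with probability $1-o(1)$, both graph laws lie in $\mathcal D_n(\rho)$. By (4) and (7), it only remains to bound TV.

Given $\mathbf Z=(Z_t)_{t\le2m}$, and after averaging over the prior, the columns are independent and identically distributed. Call their law $\nu_0^{\mathbf Z}$ under the null and $\nu_1^{\mathbf Z}$ under the alternative. In both cases
$$\hat\nu(S)=\mathbb E_{u,v,\theta}\prod_{t\in S}g_t,\qquad g_t=f(u,v,Z_t)+\theta\mathbf 1\{t\le m\}.$$
By symmetry, these coefficients vanish when $|S|$ is odd. Averaging over $\pm u$ and using the inequality of arithmetic and geometric means, the density of $\nu_0^{\mathbf Z}$ is at least $(1-\omega^2)^m\ge3/4$. Hence, for any $\mathbf Z$ and $\mathbf Z'$,
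$$\chi^2(\nu_1^{\mathbf Z'}\|\nu_0^{\mathbf Z})\le2\sum_S\{\hat\nu_1^{\mathbf Z'}(S)-\hat\nu_0^{\mathbf Z}(S)\}^2. \tag{10}$$

**The cumulants are nearly independent Gaussians.** Let $\mathcal S$ be the family of subsets of $\{1,\dots,2m\}$ of even size between $2$ and $b$. For $S=\{t_1<\dots<t_s\}\in\mathcal S$, let $F_S(\mathbf Z)$ be the joint cumulant of $(u^\top Z_tv)_{t\in S}$ over the random codewords $u,v$. By multilinearity,
$$F_S=\sum_H\kappa(H)\prod_{l=1}^sZ_{t_l}(x_l,y_l),\qquad\kappa(H)=\operatorname{cum}(u_{x_1}v_{y_1},\dots,u_{x_s}v_{y_s}). \tag{11}$$
Here $H=((x_l,y_l))_{l\le s}$ is viewed as a bipartite multigraph with $s$ labelled edges and no isolated vertices.

The cumulant $\kappa(H)$ is bounded, and it is the same as for fully independent signs. It vanishes if $H$ is disconnected or has a vertex of odd degree. So every contributing $H$ is connected and has at most $s$ vertices. If $H$ is a cycle, or a doubled edge when $s=2$, then $\kappa(H)=1$, because every proper nonempty subproduct has mean zero. Therefore
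$$w_s:=\mathbb EF_S^2=\sum_H\kappa(H)^2\asymp d^s.$$

**Lemma 1.** *The vector $\tilde F=(F_S/\sqrt{w_{|S|}})_{S\in\mathcal S}$ is within total variation $Cm^b/\sqrt d$ of a standard Gaussian vector.*

*Proof.* Let $\mathcal S_t$ consist of the sets in $\mathcal S$ with largest element $t$. Each $F_S$ with $S\in\mathcal S_t$ is linear in $Z_t$. So given $Z_1,\dots,Z_{t-1}$, the vector $(\tilde F_S)_{S\in\mathcal S_t}$ is exactly $N(0,\Gamma_t)$, and $\mathbb E\Gamma_t=I$. We claim that every entry of $\Gamma_t$ has variance at most $C/d$.

Fix $S,S'\in\mathcal S_t$ of sizes $s,s'$, and let $\Gamma=\mathbb E[F_SF_{S'}\mid Z_1,\dots,Z_{t-1}]$. Then $\mathbb E\Gamma^2=\mathbb E[F_SF_{S'}F_S^*F_{S'}^*]$, where a star means that $Z_t$ is replaced by an independent copy. Expand the four factors by (11) and apply Wick's formula. A term consists of multigraphs $H_1,\dots,H_4$ and a pairing of their edges, in which paired edges use the same entry of the same matrix.

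No multigraph uses a matrix twice, so paired edges lie in different multigraphs. The matrix $Z_t$ pairs an edge of $H_1$ with one of $H_2$, and its copy pairs an edge of $H_3$ with one of $H_4$. The pairings that never link $\{H_1,H_2\}$ to $\{H_3,H_4\}$ contribute exactly $(\mathbb E\Gamma)^2$.

In any term, each vertex lies in at least two multigraphs, so their union has at most $s+s'$ vertices. Suppose equality holds. Then each vertex lies in exactly two multigraphs, so adjacent edges of one multigraph are paired into the same multigraph. By connectedness, $H_1$ and $H_2$ are paired only with each other, and the term has already been counted. The remaining terms thus have at most $s+s'-1$ vertices, and they sum to $O(d^{s+s'-1})$. Dividing by $w_sw_{s'}$ proves the claim.

Pinsker's inequality gives $\operatorname{TV}(N(0,\Gamma_t),N(0,I))\le2\|\Gamma_t-I\|_F$, the bound being trivial when this norm exceeds $1/2$. Replacing the blocks by independent standard Gaussian blocks one at a time, starting from the last, costs at most
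$$\sum_t2\,\mathbb E\|\Gamma_t-I\|_F\le\sum_tC|\mathcal S_t|/\sqrt d\le Cm^b/\sqrt d.\qquad\square$$

**Matching the low orders.** The cumulants $\lambda_s$ of $\theta$ satisfy $|\lambda_s|\le C\pi\delta^s$ for $s\le b$. Call $\mathbf Z$ *unclipped* if $|\sigma u^\top Z_tv|\le\omega$ for all $t$ and all codewords $u,v$. This concerns polynomially many Gaussians of variance at most $\rho d$, so by (8) it holds with probability $1-o(1)$. For unclipped $\mathbf Z$ and $S\in\mathcal S$ of size $s$, the joint cumulant of $(g_t)_{t\in S}$ is
$$\sigma^sF_S(\mathbf Z)\ \text{ under the null},\qquad\sigma^sF_S(\mathbf Z)+\lambda_s\mathbf 1\{\max S\le m\}\ \text{ under the alternative}.$$

Put $\Delta_S=\lambda_s/(\sigma^s\sqrt{w_s})$ if $s=|S|\le a$ and $\max S\le m$, and $\Delta_S=0$ otherwise. Since $\sigma^{2s}w_s\asymp\rho^s$, (7) gives
$$\|\Delta\|_2^2\le C\pi^2\sum_{s=2}^a(c\tau/\rho)^s\le Cc^2.$$
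By Lemma 1 and (8), the laws of $\tilde F$ and $\tilde F+\Delta$ are within total variation $Cc+o(1)$. Take a maximal coupling of these two laws, and then draw the matrices from their conditional laws given $\tilde F$. This produces two copies $\mathbf Z,\mathbf Z'$ and an event $\mathcal E$ of probability at least $1-Cc-o(1)$, on which both copies are unclipped and
$$\tilde F(\mathbf Z)=\tilde F(\mathbf Z')+\Delta.$$

Use $\mathbf Z$ for the null and $\mathbf Z'$ for the alternative. On $\mathcal E$, all the cumulants above of order less than $b$ agree. By the moment–cumulant formula, the coefficients in (10) agree for $|S|<b$, and they differ by $\lambda_b\mathbf 1\{\max S\le m\}$ for $|S|=b$. These sets contribute at most
$$2m^b\lambda_b^2\le C\pi^2(c\tau)^b\le Cc^2/M.$$

**Bounding the high orders.** Let $|S|=s\ge b+2$. Write $\hat\nu_i(S)^2$ using two independent draws $(u,v,\theta)$ and $(u',v',\theta')$, and average over the matrices first. By (9), and since $|\gamma|\le\omega^2$ always holds, under either hypothesis
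$$\mathbb E\,\hat\nu_i(S)^2\le\mathbb E(|\theta\theta'|+|\gamma|)^s\le2^s\{\pi^2\delta^{2s}+(4\rho)^s+2M^{-3}\omega^{2s}\}.$$
There are at most $(2m)^s/s!$ sets of size $s$. By (7) and (8), their total expected contribution to (10) is at most
$$C\{\pi^2(c\tau)^{b+2}+(m\rho)^{b+2}+M^{-3}\}\le\{Cc^2+o(1)\}/M.$$
Convexity of total variation and Jensen's inequality now give
$$\operatorname{TV}\le\mathbb P(\mathcal E^c)+\big\{M\,\mathbb E[\mathbf 1_{\mathcal E}\,\chi^2(\nu_1^{\mathbf Z'}\|\nu_0^{\mathbf Z})]\big\}^{1/2}\le Cc+o(1).$$
This completes the proof of Theorem 1. $\square$

## Appendix B. Proof of Theorem 2

Here $a=2$ and $b=4$.

**Lower bound.** The case $\rho=0$ follows from (6). Otherwise, let $D=\lceil\max\{4m,C_0\rho^{-2}\log n\}\rceil$ for a large constant $C_0$, and put $\rho_0=D^{-1/2}\le\rho$. We have $\rho_0\gtrsim\rho_m/\sqrt{\log n}$, and $\Lambda_r(x\rho)\ge x\Lambda_r(\rho)$ for $x\le1$. So it suffices to prove $m\epsilon_*^2\gtrsim\Lambda_r(\rho_0)$. By (6), we may assume $M^{-1/2}<\rho_0<M^{-1/4}$. Choose $\pi,\tau$ by (3) with $\rho_0$ in place of $\rho$. Then $\pi\tau=D^{-1/2}$ and $M\pi^2\tau^4=1$.

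Draw independent parameters $z_e\sim N(0,I_D/D)$ and latent vectors $Z_t\sim N(0,I_D)$. Let $X_{t,e}$ be the sign of
$$\langle z_e,Z_t\rangle+\theta_e\mathbf 1\{t\le m\},$$
with $\theta=0$ under the null and the signal prior under the alternative. With probability $1-o(1)$, every $\|z_e\|_2$ lies in $[1/2,2]$, and every pair of distinct $z_e$ has normalized inner product at most $C\sqrt{\log n/D}\le\rho$ in absolute value. By (5), both laws then lie in $\mathcal D_n(\rho)$. Also $|h_e|\gtrsim|\theta_e|$, so (4) gives the required separation.

To bound TV, reveal the variables before their signs are taken. Given the $Z_t$, the columns are independent copies of $N(0,W)$ plus the signal, where $W_{tt'}=\langle Z_t,Z_{t'}\rangle/D$. Rotate $\mathbb R^{2m}$ so that the signal becomes $\sqrt m\,\theta_e$ in the last coordinate. This preserves the law of $W$.

The conditional variance $v$ of the last noise coordinate given the others has law $\chi^2_{D-2m+1}/D$, and it is independent of the first $2m-1$ rows of $W$ (Muirhead, 1982, Theorem 3.2.10). Reveal those rows and regress the last coordinate on the others. Only the $M$ residuals depend on the hypothesis. Given $v$, they are independent with law $N(0,v)$ under the null and $N(0,v)+\sqrt m\,\theta$ under the alternative.

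The density of $v$ is unimodal and at most $C\sqrt D$. So we can couple its null and alternative values to satisfy
$$v_0=v_1+c\pi\tau\qquad\text{and}\qquad v_1\ge1/4$$
with probability at least $1-Cc-o(1)$. On this event, the Hermite expansion shows that one residual has $\chi^2=\sum_{j\ge1}j!\,\psi_j^2\,v_0^{-j}$, where
$$\sum_j\psi_jx^j=e^{-c\pi\tau x^2/2}\{1+\pi(\cosh(\sqrt{c\tau}\,x)-1)\}.$$
The odd coefficients and $\psi_2$ vanish. The coefficients of $\cosh x$ are at most those of $e^{x^2/2}$, so $|\psi_{2j}|\le2\pi(c\tau)^j/j!$ for $j\ge1$. For $c\le1/16$, this gives
$$\chi^2\le4\pi^2\sum_{j\ge2}(2c\tau/v_0)^{2j}\le Cc^4/M.$$
Hence $\operatorname{TV}\le Cc+o(1)$.

**Upper bound: estimating the covariance.** Theorem 1 covers $m\le\rho^{-2}$ and $\rho\le M^{-1/2}$. So assume $M^{-1/2}<\rho\le M^{-(r+1)/(3r)}$ and $m>\rho^{-2}$. Then $\rho\le M^{-1/4}$ and $m\ge\sqrt M$. Let $\lessapprox$ hide constants and powers of $\log n$. Put
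$$R=\min\{m,M\}^{1/2},\qquad\lambda=C_0MR^{-2}\log n,\qquad J=\lceil R^{2/3}\rceil,$$
for a large constant $C_0$. With this notation,
$$\Lambda_r(\rho_m)^{r/2}\asymp(M/R)^{(4-r)/2}M^{(r-2)/4}\ge\sqrt M. \tag{12}$$

Let $\Sigma$ be the covariance matrix of $D_t=G_t-H_t$. Take three disjoint blocks of $K=2\lfloor m/6\rfloor$ pairs. On the first block, let $\hat\Sigma$ be the average of the $K/2$ matrices $\frac12(D_{2t}-D_{2t-1})(D_{2t}-D_{2t-1})^\top$, and put $B=\hat\Sigma+\lambda I$.

We use the matrix Chernoff bound (Tropp, 2012) in the following form. An average of $N$ independent positive semidefinite $M\times M$ matrices, each with mean $I$ and norm at most $\ell$, has smallest eigenvalue at least $1/2$ except with probability $Me^{-N/(8\ell)}$. Add $\lambda I$ to each term of $\hat\Sigma$ and conjugate by $(\Sigma+\lambda I)^{-1/2}$, so that $\ell=1+2M/\lambda$. Together with Hoeffding's inequality, this shows that with probability $1-o(1)$,
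$$\Sigma\preceq2B,\qquad\max_{e\ne f}|\hat\Sigma_{ef}|\lessapprox\rho.$$
Condition on a first block with these properties. Let $Y,Y'$ be $K^{-1/2}\sum_tD_t$ over the other two blocks. They are independent, with mean $y=\sqrt K\,h$ and covariance $\Sigma$.

**A net of sign vectors.** For $1\le k\le M$, let $\mathcal X_k$ be the set of vectors in $\{0,\pm1\}^{E_n}$ with exactly $k$ nonzero entries. Let $O$ be the off-diagonal part of $\hat\Sigma$.

Given $x\in\mathcal X_k$, sample $J$ of its nonzero coordinates with replacement. Let $\tilde x$ be $k/J$ times the sum of the corresponding signed unit vectors. By Hoeffding's inequality, some outcome has $\|O(x-\tilde x)\|_\infty\lessapprox k\rho/\sqrt J$. Assign such an outcome to each $x$. At most $(2M)^J$ outcomes exist, and for each one that is assigned we keep one vector that received it.

This gives a set $\mathcal N_k\subset\mathcal X_k$ of size at most $(2M)^J$. Every $x\in\mathcal X_k$ has some $x'\in\mathcal N_k$ with $\|O(x-x')\|_\infty\lessapprox k\rho/\sqrt J$. Since $\|x-x'\|_1\le2k$, $\|x-x'\|_2^2\le4k$ and $\hat\Sigma_{ee}\le2$,
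$$(x-x')^\top B(x-x')\lessapprox k\lambda+k^2\rho/\sqrt J. \tag{13}$$

**Three tests.** We reject if any of the following tests rejects. With large enough constants, their total type I error is at most $\beta/2$. Each also rejects with probability at least $1-\beta/4$ whenever the inequality displayed with it fails.

1. The test of Section 3.2, by Appendix A, has the inequalities
$$\|y\|_2^2\le CM\rho,\qquad\|y\|_4^4\le C\sqrt M.$$

2. The statistic $Y^\top B^{-1}Y'$ has mean $q=y^\top B^{-1}y$. Its variance is
$$\operatorname{tr}\{(B^{-1}\Sigma)^2\}+2y^\top B^{-1}\Sigma B^{-1}y\le2\operatorname{tr}(\Sigma)/\lambda+4q\le R^2+4q.$$
Reject when it exceeds $CR$. By Chebyshev's inequality, the corresponding inequality is
$$q\le2CR.$$

3. For $x'\in\mathcal N_k$, the variable $\langle x',D_t\rangle$ is bounded by $k$ and has variance at most $k+2k^2\rho$. Also $J/K\lesssim m^{-2/3}\le\rho$. By Bernstein's inequality and a union bound, with probability $1-o(1)$,
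$$|\langle x',Y-y\rangle|\le\zeta_k:=C\log n\,\{J(k+k^2\rho)\}^{1/2}$$
for all $k$ and all $x'\in\mathcal N_k$. Reject if some $\langle x',Y\rangle$ exceeds $\zeta_k$. The corresponding inequalities are
$$\langle x',y\rangle\le2\zeta_k\qquad\text{for all }k\text{ and }x'\in\mathcal N_k.$$

**Combining the inequalities.** Suppose all these inequalities hold. Let $y_{(k)}$ be the $k$-th largest of the $|y_e|$. Let $x\in\mathcal X_k$ carry the signs of the $k$ largest entries of $y$, with arbitrary signs on zeros, and take $x'$ as in (13). By the Cauchy–Schwarz inequality,
$$k\,y_{(k)}\le\langle x,y\rangle\le2\zeta_k+\{q\,(x-x')^\top B(x-x')\}^{1/2}.$$
Therefore
$$y_{(k)}^2\lessapprox\frac{J+R\lambda}{k}+\rho\Big(J+\frac R{\sqrt J}\Big)\lessapprox\frac M{Rk}+\rho M^{1/3}.$$

Split the indices according to which of the last two terms is larger. Where the first is larger, $\sum y_{(k)}^2\lessapprox M/R$. By (2) and $\|y\|_4^4\lesssim\sqrt M$, these indices contribute $\lessapprox(M/R)^{(4-r)/2}M^{(r-2)/4}$ to $\|y\|_r^r$. The remaining indices contribute
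$$\lessapprox\|y\|_2^2\,(\rho M^{1/3})^{(r-2)/2}\lesssim\rho^{r/2}M^{(r+4)/6}\le\sqrt M,$$
where the last step uses $\rho\le M^{-(r+1)/(3r)}$. By (12), $m\|h\|_r^2\lessapprox\Lambda_r(\rho_m)$. Every alternative with a larger separation violates one of the inequalities, and so it is rejected with probability at least $1-\beta/4-o(1)$. $\square$
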